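# ERROR BOUNDS FOR DEGENERATE CONE INCLUSIONS WITH A TYPICAL HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a solution of a finite-dimensional inclusion $g(x)\in K$, where $K$ is a closed convex cone and $g'$ is Lipschitzian, and vary only the quadratic term of $g$ at that solution. For almost every quadratic term, a local square-root error bound holds up to a logarithmic factor, with no constraint qualification. Two integral tests determine exactly which monotone factors work for all $g$ and $K$: one for the square-root bound, and a different one for the stronger bound of He–Sun type. No factor is needed if $g'$ is directionally differentiable at the solution and $K$ is either localizable there or definable in an o-minimal structure.

**Key words.** cone inclusion problems, error bounds, 2-regularity, localizable sets, generic properties, tangent cones.

## 1. Introduction

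We consider the inclusion problem

$$g(x)\in K, \tag{1.1}$$

where $K\subset\mathbb R^m$ is a closed convex cone and $g:\mathbb R^n\to\mathbb R^m$ has a Lipschitzian derivative. Let $M$ be the solution set, and place a given solution at the origin. The error bounds below are local, so a cutoff extends them to maps that have this smoothness only near $0$.

Under Robinson's constraint qualification, $\operatorname{dist}(x,M)$ is locally bounded by a multiple of $\operatorname{dist}(g(x),K)$ [13]. When the qualification fails, second-order terms can take its place. Izmailov and Solodov [10] showed this for $K=\{0\}$ under 2-regularity. He and Sun [7] treated cones that are polyhedral or *localizable* at $g(0)$, the latter meaning that $K-g(0)$ agrees with its tangent cone near the origin. Their hypotheses lead to the estimate

$$\operatorname{dist}(x,M)\le \kappa\,\frac{\operatorname{dist}(g(x),K)}{\|x\|}\quad\text{for all small }x\ne0. \tag{1.2}$$

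Since $\operatorname{dist}(x,M)\le\|x\|$, this implies a Hölder error bound with exponent $1/2$. Arutyunov, Avakov and Izmailov [1] later developed 2-regularity relative to a convex set. Gfrerer [6] studied (1.2) for multifunctions under the name of metric pseudo-subregularity; see also [2, 9].

These results test a given second-order term. We ask what happens for a *typical* one, once the cone and the degenerate linearization have been prescribed. For $K=\{0\}$ and smooth $g$, it is a classical consequence of Sard's theorem that 2-regularity is typical. For curved cones the answer is less clear. Linear semidefinite systems can have arbitrarily small Hölder exponents [16], and linear systems over the exponential cone may have no Hölder error bound [11].

Let $\mathcal Q$ be the space of maps $q:\mathbb R^n\to\mathbb R^m$ whose components are quadratic forms, and put

$$M_q:=\{x: g(x)+q(x)\in K\},\qquad e_q(x):=\operatorname{dist}(g(x)+q(x),K).$$

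Adding $q$ changes neither $g(0)$ nor $g'(0)$, so it never restores Robinson's condition at $0$. A *weight* is a nonincreasing function $w:(0,1]\to[3,\infty)$. We study the bounds

$$\operatorname{dist}(x,M_q)\le\kappa\,\big[w(\|x\|)\,e_q(x)\big]^{1/2}, \tag{1.3}$$

$$\operatorname{dist}(x,M_q)\le\kappa\,w(\|x\|)\,\frac{e_q(x)}{\|x\|}. \tag{1.4}$$

Each is required on a punctured neighborhood of $0$, which, like $\kappa$, may depend on $q$. Our main result (Theorems 3.6 and 4.1) is the following pair of equivalences:

$$\text{for all }n,m,g,K,\ \text{(1.3) holds for almost every }q\iff\int_0^1\frac{dt}{t\,w(t)}<\infty, \tag{1.5}$$

$$\text{for all }n,m,g,K,\ \text{(1.4) holds for almost every }q\iff\int_0^1\frac{\log w(t)}{t\,w(t)}\,dt<\infty. \tag{1.6}$$

For example, if $w(t)=\log(1/t)\,(\log\log(1/t))^\alpha$ near $0$, the conditions are $\alpha>1$ and $\alpha>2$, respectively.

When an integral diverges, we construct a cone in $\mathbb R^3$ and an affine $g$ for which the corresponding bound fails on an open set of $q$. Thus no sufficient condition for (1.2) can be generic for all cones. On the other hand, (1.2) is typical when $g'$ is directionally differentiable at $0$ and $K$ is localizable at $g(0)$ or definable. This covers the semidefinite and exponential cones, however degenerate the linearization.

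A different line of work obtains constraint qualifications generically by perturbing the right-hand side of smooth or tame systems [3, 8, 15]. Such perturbations remove the degenerate point, whereas ours keep it. We know of no earlier almost-everywhere error bound at a fixed degenerate point for arbitrary convex cones.

Our proofs borrow three ideas. One is the Lipschitz parametrization of the normals to a convex set, which goes back to Minty [12]; see [5] for generic results in convex optimization without tameness. The others are Yomdin's covering estimates for near-critical values and Vitushkin's method of estimating volumes by counting components [17].

Section 2 collects the tools. Section 3 proves that the integral conditions are sufficient, and Section 4 that they are necessary. Section 5 treats the cases that need no weight, and Section 6 derives their tangency formulas.

## 2. Preliminaries

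Norms of vectors are Euclidean, $\mathbb B(p;\rho)$ is a closed ball, and $|E|$ is the outer Lebesgue measure of a set $E$. We put $A:=g'(0)$ and let $L$ be a Lipschitz constant of $g'$. The letter $c$ denotes varying constants that depend only on $n$, $m$ and the parameters $L,R,\gamma,\Gamma$ in use. *They never depend on a convex set, on $A$, or on a scale.* The positive results use only that $K$ is closed and convex.

We give $\mathcal Q$ the Frobenius norm of its symmetric coefficient matrices and write $\mathcal Q_R:=\{q:\|q\|\le R\}$. Given $p\neq0$, choose orthonormal coordinates $x=(x_1,\hat x)\in\mathbb R\times\mathbb R^{n-1}$ in which $p=(\|p\|,0)$. Every $q\in\mathcal Q$ has a unique expression

$$q(x)=x_1^2a+x_1\Lambda\hat x+q^\circ(\hat x),\qquad a\in\mathbb R^m,\quad \Lambda\in\mathbb R^{m\times(n-1)}.$$

We call $(a,\Lambda,q^\circ)$ *coordinates adapted to $p$*. Lebesgue measure on $\mathcal Q$ is a fixed multiple of $da\,d\Lambda\,dq^\circ$. If $n=1$, only $a$ is present.

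For a closed convex set $D\subset\mathbb R^n\times\mathbb R^m$ and a $C^1$ map $F:\mathbb R^n\to\mathbb R^m$, let

$$S(F,D):=\{h:(h,F(h))\in D\}.$$

**Definition 2.1.** A *normal element* of $D$ *over $h$* is a quadruple $(h,u,v,\lambda)$ such that $(h,u)\in D$ and $(v,\lambda)$ is a unit vector of the normal cone $N_D(h,u)$. Its *gap* and *slope* for $F$ are, respectively,

$$\|F(h)-u\|\quad\text{and}\quad\|v+F'(h)^T\lambda\|.$$

It is *$\rho$-critical* for $F$ if its gap is at most $\rho^2$ and its slope is at most $\rho$.

Since $\|v\|+\|\lambda\|\ge1$, an element of slope at most $1/2$ satisfies

$$\|\lambda\|\ge(2+2\|F'(h)\|)^{-1}. \tag{2.1}$$

**Lemma 2.2.** *Let $0<\tau\le1$. Any set of normal elements of $D$ with $\|(h,u)\|\le\Gamma$ can be split into at most $c\tau^{1-n-m}$ classes of diameter at most $\tau$.*

*Proof.* We may suppose that the set is nonempty. Let $\pi$ be the projection onto $D\cap\mathbb B(0;\Gamma+1)$. On the sphere $\|y\|=\Gamma+2$ we have $\|y-\pi y\|\ge1$. Since $\pi$ and $I-\pi$ are nonexpansive, the map

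$$y\mapsto\Big(\pi y,\frac{y-\pi y}{\|y-\pi y\|}\Big)$$

is 2-Lipschitz on that sphere. Each element under consideration is the image of the point where its normal ray meets the sphere. It remains to cover the sphere, which has dimension $n+m-1$, by sets of diameter $\tau/2$. □

**Lemma 2.3.** *If $\zeta\ne0$ and $h$ is a local minimizer of $\langle\zeta,\cdot\rangle$ on $S(F,D)$, then $D$ has a normal element $(h,F(h),v,\lambda)$ with $v+F'(h)^T\lambda\in\mathbb R\zeta$.*

*Proof.* This is the Fritz John rule. Either some nonzero normal satisfies $v+F'(h)^T\lambda=0$, or [14, Theorems 6.12 and 6.14] give a normal with $v+F'(h)^T\lambda=-\zeta$. Normalize it. □

We examine (1.1) at the scale $t>0$ through

$$f_t(h):=\frac{g(th)-g(0)-tAh}{t^2},\qquad D_t:=\{(h,u):g(0)+tAh+t^2u\in K\}. \tag{2.2}$$

The set $D_t$ is closed and convex. Also $f_t(0)=0$, $f_t'(0)=0$, and $f_t'$ is $L$-Lipschitz. With $F=f_t+q$,

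$$S(F,D_t)=t^{-1}M_q,\qquad t^{-2}e_q(th)=\min\{\|u\|:(h,F(h)+u)\in D_t\}. \tag{2.3}$$

Put $\Omega:=\{h:3/4\le\|h\|\le9/4\}$.

**Lemma 2.4.** *Let $t\le\|x\|\le2t$ and $x\notin M_q$, and set*

$$d:=t^{-1}\operatorname{dist}(x,M_q)\in(0,2],\qquad r:=t^{-2}e_q(x). \tag{2.4}$$

*Then $D_t$ has a normal element over some $h\in\Omega\cap\mathbb B(x/t;d/8)$ whose gap for $f_t+q$ is at most $r$ and whose slope is at most $8r/d$.*

*Proof.* We use the argument of Ekeland's principle. Let $\mathcal E(h):=t^{-2}e_q(th)$, and let $h$ minimize $\mathcal E+(8r/d)\|\cdot-x/t\|$ on $\mathbb R^n$. Comparison with $x/t$ gives $\mathcal E(h)\le r$ and $\|h-x/t\|\le d/8$. Hence $h\in\Omega$ and $th\notin M_q$. Consequently $\mathcal E$ is differentiable at $h$, and $\|\nabla\mathcal E(h)\|\le8r/d$.

Write the projection of $(g+q)(th)$ onto $K$ as $g(0)+tAh+t^2u$. Let $\lambda$ be the unit vector pointing from this projection to $(g+q)(th)$, and let $v:=t^{-1}A^T\lambda$. Then $(v,\lambda)\in N_{D_t}(h,u)$ and

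$$\|(f_t+q)(h)-u\|=\mathcal E(h),\qquad v+(f_t+q)'(h)^T\lambda=\nabla\mathcal E(h).$$

Finally divide $(v,\lambda)$ by its norm, which is at least one. □

## 3. The general case

We first estimate how often nearly critical elements occur.

**Lemma 3.1.** *Let $D$ be closed and convex. Suppose that $f(0)=0$, $f'(0)=0$ and $f'$ is $L$-Lipschitz. Let $0<\rho\le1$ and $\gamma\ge1$, and let $\mathcal P\subset\Omega$ have mutual distances at least $\rho$. For $p\in\mathcal P$, let $Z_p$ be the set of $q\in\mathcal Q_R$ for which $D$ has a $\gamma\rho$-critical element for $f+q$ over $\Omega\cap\mathbb B(p;\rho)$. Then*

$$\sum_{p\in\mathcal P}|Z_p|\le c\rho.$$

*In particular, the set of $q\in\mathcal Q_R$ that admit a $\rho$-critical element over $\Omega$ has measure at most $c\rho$.*

*Proof.* If $\gamma\rho>1/2$, then $\mathcal P$ has bounded cardinality and the estimate is trivial. Assume $\gamma\rho\le1/2$. The elements in question, for all $q\in\mathcal Q_R$ together, form a bounded set, and their $\|\lambda\|$ are bounded below by (2.1). Split them into at most $c\rho^{1-n-m}$ classes of diameter at most $\rho$.

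Fix a class and a member $(\bar h,\bar u,\bar v,\bar\lambda)$. Suppose that an element $(h,u,v,\lambda)$ of this class is $\gamma\rho$-critical for $F=f+q$, where $q\in\mathcal Q_R$. Lipschitz continuity gives

$$\|F(\bar h)-\bar u\|\le c\rho,\qquad\|\bar v+F'(\bar h)^T\bar\lambda\|\le c\rho. \tag{3.1}$$

Convexity improves the first inequality in one direction. With $y=(h,u)$ and $\nu=(v,\lambda)$, normality at both points yields

$$0\ge\langle\bar\nu,y-\bar y\rangle\ge\langle\bar\nu-\nu,y-\bar y\rangle\ge-\rho^2.$$

Since $u=F(\bar h)+F'(\bar h)(h-\bar h)+O(\rho^2)$, we also have

$$\langle\bar\nu,y-\bar y\rangle=\langle\bar v+F'(\bar h)^T\bar\lambda,h-\bar h\rangle+\langle\bar\lambda,F(\bar h)-\bar u\rangle+O(\rho^2).$$

Together with (3.1), these relations give

$$|\langle\bar\lambda,F(\bar h)-\bar u\rangle|\le c\rho^2. \tag{3.2}$$

In coordinates adapted to $\bar h$, we have $q(\bar h)=\|\bar h\|^2a$, and the last $n-1$ components of $q'(\bar h)^T\bar\lambda$ form the vector $\|\bar h\|\Lambda^T\bar\lambda$. Thus (3.1) confines $a$ and $\Lambda^T\bar\lambda$ to balls of radius $c\rho$, so that

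$$|\{q\in\mathcal Q_R:\text{(3.1) holds}\}|\le c\rho^{m+n-1}. \tag{3.3}$$

Condition (3.2) further confines $a$ to a slab of width $c\rho^2$, which reduces the bound to $c\rho^{m+n}$.

The class contributes to $Z_p$ only if $\|p-\bar h\|\le2\rho$, and there are at most $c$ such points $p$. Summing over the classes proves the estimate. For the last assertion, take $\gamma=1$ and $\mathcal P$ maximal. □

Lemma 3.1 alone does not give the exact weights. We must also know how often a system just misses being solvable in a given ball. For this we use a model family.

Let $\mathbb B$ be the unit ball of $\mathbb R^n$. Suppose that $\varphi:\mathbb R^n\to\mathbb R^m$ satisfies $\varphi(0)=0$ and $\varphi'(0)=0$, and that $\varphi'$ is $\Gamma$-Lipschitz. Let $\omega(z):=\omega_0+\rho z_1$, where $3/4\le\omega_0\le9/4$ and $0<\rho\le1/4$, so that $\omega\ge1/2$ on $\mathbb B$. For $\beta=(a,\Lambda)\in\mathbb R^{mn}$ define

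$$\Phi_\beta(z):=\varphi(z)+\omega(z)^2a+\omega(z)\Lambda\hat z,$$

and put $U:=[0,1]^{mn}$.

**Lemma 3.2.** *For each closed convex $D\subset\mathbb B\times\mathbb R^m$ there is a measurable $\chi:U\to[0,\infty]$ with $\int_U\chi\le c$ and the following property. Every finite partition of $S(\Phi_\beta,D)$ into nonempty compact sets has at most $\chi(\beta)$ members.*

*Proof.* Let $\Gamma_1\le c$ bound $\|\Phi_\beta\|$, $\|\Phi'_\beta\|$ and the Lipschitz constant of $\Phi_\beta'$ on $\mathbb B$, for all $\beta\in U$. Let $\Xi$ be the unit ball of $\mathbb R^{n-1}$ with normalized measure; it is a point if $n=1$. For $\xi\in\Xi$ and $y\in\mathbb R^n$ put $\Pi_\xi y:=\hat y-y_1\xi$. The kernel of $\Pi_\xi$ is $\mathbb R(1,\xi)$.

For $\tau=1/k$, $k=1,2,\dots$, split the normal elements with $\|(z,u)\|\le1+\Gamma_1$ as in Lemma 2.2. Pick $(z^i,u^i,v^i,\lambda^i)$ in the $i$th class. With $c_1:=2+4\Gamma_1$, let $G_{ki}$ be the set of $(\beta,\xi)\in U\times\Xi$ such that

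$$\|\Phi_\beta(z^i)-u^i\|\le c_1\tau,\qquad\|\Pi_\xi(v^i+\Phi_\beta'(z^i)^T\lambda^i)\|\le c_1\tau. \tag{3.4}$$

Define

$$\chi(\beta):=\int_\Xi\liminf_{k\to\infty}\sum_i\mathbf 1_{G_{ki}}(\beta,\xi)\,d\xi.$$

Suppose that $S(\Phi_\beta,D)$ is partitioned into $l$ nonempty compact sets, and fix $\xi$. Minimizing $\langle(1,\xi),\cdot\rangle$ on each part gives $l$ distinct local minimizers on $S(\Phi_\beta,D)$. For large $k$, the corresponding elements from Lemma 2.3 lie in distinct classes, and (3.4) holds for each of these classes. Hence $\chi(\beta)\ge l$.

By Fatou's lemma, it remains to show that $G_{ki}$ has measure at most $c\tau^{m+n-1}$ when $c_1\tau\le1/4$. We drop the index $i$ and write $\omega=\omega(z)$.

Suppose first that $\|\lambda\|\ge1/(4+4\Gamma_1)$. Fix $\xi$, and replace the variable $a$ by $\alpha:=\omega^2a+\omega\Lambda\hat z$. The Jacobian of this change is at least $4^{-m}$. The first inequality in (3.4) confines $\alpha$ to a ball of radius $c_1\tau$. The derivatives of $\Phi_\beta-\varphi$ in $z_1$ and $\hat z$ are $\rho(2\alpha/\omega-\Lambda\hat z)$ and $\omega\Lambda$. For fixed $\alpha$, the vector in the second inequality is therefore

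$$(\omega I+\rho\,\xi\hat z^T)\Lambda^T\lambda+\text{terms independent of }\Lambda.$$

The matrix in parentheses has least singular value at least $1/4$. Thus $\Lambda^T\lambda$ lies in a ball of radius $4c_1\tau$, and $\Lambda$ lies in a set of measure at most $c\tau^{n-1}$. Fubini's theorem gives the required bound.

Suppose next that $\|\lambda\|<1/(4+4\Gamma_1)$. The first inequality in (3.4) confines $\beta$ to a set of measure at most $c\tau^m$. For fixed $\beta$, the vector $y:=v+\Phi'_\beta(z)^T\lambda$ has norm at least $3/4$. The second inequality gives $\|\hat y\|\le|y_1|+1/4$, so $|y_1|\ge1/4$. It therefore confines $\xi$ to a ball of radius $4c_1\tau$, and the required bound follows again. □

**Lemma 3.3.** *Let $D\subset\mathbb R^n\times\mathbb R^m$ be closed and convex. For $\eta\ge0$ put*

$$E(\eta):=\{\beta\in U:(z,\Phi_\beta(z)+u)\in D\text{ for some }z\in\mathbb B,\ \|u\|\le\eta\}.$$

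*Then $|E(\eta)\setminus E(0)|\le c\eta$ for $0<\eta\le1$.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$. Define compact convex sets

$$C_0:=D\cap(\mathbb B\times\mathbb B(0;\Gamma_1+1)),\qquad C_j:=C_{j-1}+\{0\}\times[-\eta,\eta]\mathbf e_j,$$

and closed sets $E_j:=\{\beta\in\mathbb R^{mn}:S(\Phi_\beta,C_j)\ne\emptyset\}$. Then $E(0)=E_0\cap U$ and $E(\eta)\subset E_m$. So it suffices to bound $|U\cap(E_j\setminus E_{j-1})|$ for each $j$.

Let $\chi$ be given by Lemma 3.2 for the closed convex set $C^*:=C_{j-1}+\{0\}\times\mathbb R\mathbf e_j$. Fix $\beta=(a,\Lambda)\in U$, and consider the line $\beta(s):=(a+s\mathbf e_j,\Lambda)$. For $z\in\mathbb B$ let

$$I_z:=\{s:(z,\Phi_\beta(z)+s\,\omega(z)^2\mathbf e_j)\in C_{j-1}\}.$$

Each $I_z$ is an interval, and it is nonempty exactly when $z\in S(\Phi_\beta,C^*)$. The set $\{(z,s):s\in I_z\}$ is compact, and

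$$I:=\bigcup_zI_z=\{s:\beta(s)\in E_{j-1}\}.$$

A partition of $I$ into $l$ nonempty compact sets induces such a partition of $S(\Phi_\beta,C^*)$, because each nonempty $I_z$ lies in a single part. Hence, if $\chi(\beta)<\infty$, then $I$ is a union of at most $\chi(\beta)$ intervals.

Since $\omega^2\ge1/4$, the relation $\beta(s)\in E_j$ implies $\operatorname{dist}(s,I)\le4\eta$. The line therefore meets $E_j\setminus E_{j-1}$ in a set of length at most $8\eta\chi(\beta)$. Integration over $\beta$ in the unit cube $U$ gives

$$|U\cap(E_j\setminus E_{j-1})|\le8\eta\int_U\chi\le c\eta.\qquad\square$$

**Lemma 3.4.** *Let $t>0$, $0<\rho\le1/4$ and $0<\eta\le\rho^2$. Let $W(\rho,\eta)$ be the set of $q\in\mathcal Q_R$ for which some $x$ with $t\le\|x\|\le2t$ satisfies $d\ge8\rho$ and $r\le\eta$, in the notation (2.4). Then*

$$|W(\rho,\eta)|\le c\,\eta/\rho.$$

*Proof.* Let $\mathcal P$ be a maximal subset of $\Omega$ with mutual distances at least $\rho$. For $p\in\mathcal P$, let $W_p$ be the Borel set of $q\in\mathcal Q_R$ such that

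(i) $D_t$ has a $\rho$-critical element for $f_t+q$ over $\Omega\cap\mathbb B(p;\rho)$;

(ii) the minimum of $t^{-2}e_q(th)$ over $h\in\mathbb B(p;\rho)$ belongs to $(0,\eta]$.

For $q\in W(\rho,\eta)$, Lemma 2.4 gives a $\rho$-critical element with gap at most $\eta$. It lies over a point of $\Omega$ whose distance from $t^{-1}M_q$ is at least $7\rho$. Choosing $p$ within $\rho$ of this point, we see that $W(\rho,\eta)\subset\bigcup_pW_p$.

Fix $p$, use coordinates adapted to $p$, and fix $q^\circ$. Tile the remaining variables by boxes of the form

$$\{q_\beta:\beta=(a,\Lambda)\in U\},\qquad q_\beta(x):=q_0(x)+\rho^2x_1^2a+\rho x_1\Lambda\hat x.$$

Consider a box that meets $W_p$. It lies in $\mathcal Q_{R'}$, where $R':=R+\sqrt{mn}$. On $\mathbb B(p;\rho)$ we have $\|\hat x\|\le\rho$, so two members of the box differ there by at most $c\rho^2$, and their derivatives differ by at most $c\rho$. By (i), the entire box lies in the set $Z_p$ of Lemma 3.1, formed with $f_t$, $D_t$, $R'$ and a suitable $\gamma=\gamma(n,m)$.

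Put $H:=f_t+q_0$ and $\omega_0:=\|p\|$, and let

$$\varphi(z):=\rho^{-2}\big(H(p+\rho z)-H(p)-\rho H'(p)z\big),$$

$$D:=\{(z,u):(p+\rho z,\ H(p)+\rho H'(p)z+\rho^2u)\in D_t\}.$$

These data define a model family with $\Gamma=L+2R'$, and

$$(f_t+q_\beta)(p+\rho z)=H(p)+\rho H'(p)z+\rho^2\Phi_\beta(z).$$

By (2.3), condition (ii) for $q_\beta$ says that $\beta\in E(\eta/\rho^2)\setminus E(0)$. Lemma 3.3 shows that $W_p$ occupies at most the fraction $c\eta/\rho^2$ of the box.

Summing over the boxes and integrating in $q^\circ$, we obtain $|W_p|\le c\eta\rho^{-2}|Z_p|$. Now sum over $p$ and apply Lemma 3.1. □

**Theorem 3.5.** *There is $c=c(n,m,L,R)$ such that, for all $t>0$ and $s\ge3$,*

$$\big|\{q\in\mathcal Q_R:\operatorname{dist}(x,M_q)^2>s\,e_q(x)\text{ for some }t\le\|x\|\le2t\}\big|\le\frac cs, \tag{3.5}$$

$$\big|\{q\in\mathcal Q_R:\|x\|\operatorname{dist}(x,M_q)>s\,e_q(x)\text{ for some }t\le\|x\|\le2t\}\big|\le\frac{c\log s}s. \tag{3.6}$$

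*Proof.* We may assume $s\ge256$. Given $q$ and $x$ as in either set, use the notation (2.4) and choose $\rho\in\{1/4,1/8,\dots\}$ with $8\rho\le d<16\rho$.

In (3.5) we have $r<d^2/s$, so $q\in W(\rho,256\rho^2/s)$. This set has measure at most $c\rho/s$. Summation over the dyadic $\rho$ proves (3.5).

In (3.6) we have $r<2d/s<32\rho/s$. If $\rho\ge32/s$, then $q\in W(\rho,32\rho/s)$. There are at most $\log_2s$ such values of $\rho$, and each contributes at most $c/s$. If $\rho<32/s$, Lemma 2.4 gives a $(32/s)$-critical element over $\Omega$. By Lemma 3.1, all these $q$ together have measure at most $c/s$. □

**Theorem 3.6.** *Let $K$ be closed and convex, $g'$ Lipschitzian, $g(0)\in K$, and $w$ a weight. If the integral in (1.5) converges, then (1.3) holds for almost every $q$. If the integral in (1.6) converges, then (1.4) holds for almost every $q$. In both cases one can take $\kappa=1$.*

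*Proof.* Apply Theorem 3.5 with $t=2^{-k-1}$ and $s=s_k:=w(2^{-k})$. On the corresponding shell, $s_k\le w(\|x\|)$. The functions $1/s$ and $(\log s)/s$ decrease on $[3,\infty)$. Hence the two hypotheses give $\sum1/s_k<\infty$ and $\sum(\log s_k)/s_k<\infty$, respectively. By the Borel–Cantelli lemma, almost every $q\in\mathcal Q_R$ violates the relevant bound on only finitely many shells. Let $R$ run through the positive integers. □

**Corollary 3.7.** *Let $g$ and $K$ be as in Theorem 3.6, and let $N:=\dim\mathcal Q$.*

(i) *For almost every $q$ and every $\varepsilon>0$,*

$$\operatorname{dist}(x,M_q)\le e_q(x)^{1/2}\,|\log e_q(x)|^{1/2+\varepsilon}\quad\text{for all }x\notin M_q\text{ near }0.$$

(ii) *For all $q$ outside a set of Hausdorff dimension at most $N-1/2$, and every $\alpha\in(0,1/2)$, we have $\operatorname{dist}(x,M_q)\le e_q(x)^\alpha$ near $0$.*

*Proof.* For (i), use (1.3) with $w(t)=(3+\log(1/t))^{1+\varepsilon}$ and rational $\varepsilon$. Since $e_q(x)=O(\|x\|)$, we have $w(\|x\|)\le|\log e_q(x)|^{1+2\varepsilon}$ for small $x\notin M_q$.

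For (ii), fix $R$ and $\varepsilon>0$, and put $\rho_k:=4\cdot2^{-\varepsilon k}$. Let $V_k$ be the set of $q\in\mathcal Q_R$ such that

$$\|x\|^{1+2\varepsilon}\operatorname{dist}(x,M_q)>e_q(x)\quad\text{for some }2^{-k-1}\le\|x\|\le2^{-k}.$$

With $t=2^{-k-1}$, this inequality gives $r<\rho_k^2d/8$. For large $k$, Lemma 2.4 then supplies a $\rho_k$-critical element over $\Omega$. That element remains $c\rho_k$-critical when $q$ moves by at most $\rho_k^2$. By Lemma 3.1, the $\rho_k^2$-neighborhood of $V_k$ has measure at most $c\rho_k$. Thus $V_k$ is covered by at most $c\rho_k^{1-2N}$ balls of radius $2\rho_k^2$.

Since $\sum_k\rho_k^{1-2N+2\sigma}<\infty$ for $\sigma>N-1/2$, the set $\limsup V_k$ has dimension at most $N-1/2$. For every other $q\in\mathcal Q_R$, we have $\operatorname{dist}(x,M_q)^{2+2\varepsilon}\le e_q(x)$ near $0$. Take the union of the exceptional sets over integer $R$ and rational $\varepsilon$. □

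**Remark 3.1.** The bounds in [7, 10] divide only the degenerate part of the residual by $\|x\|$. A refinement of this kind follows from (1.4). For small $x\neq0$ and a suitable $\kappa'$,

$$\operatorname{dist}(x,M_q)\le\kappa'\,w(\|x\|/2)\inf_{z\in\mathbb R^n}\Big\{\|z\|+\frac{\operatorname{dist}((g+q)(x)+Az,K)}{\|x\|}\Big\}.$$

Indeed, if $\|z\|>\|x\|/2$, use $\operatorname{dist}(x,M_q)\le\|x\|$. Otherwise apply (1.4) at $x+z$, where $(g+q)(x+z)=(g+q)(x)+Az+O(\|x\|\|z\|)$.

## 4. Necessity of the integral conditions

The cone constructed next has a curvature that drifts slowly back and forth near one boundary ray. For the second test we add narrow wells, whose depths are governed by the harmonic series.

**Theorem 4.1.** *Let $w$ be a weight for which the integral in (1.5), respectively (1.6), diverges. Define $g:\mathbb R\to\mathbb R^3$ by $g(x)=(1,x,0)$. There is a closed convex cone $K\subset\mathbb R^3$ containing $g(0)$ such that (1.3), respectively (1.4), fails for every*

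$$q(x)=x^2(b_1,b_2,b),\qquad b_1,b_2\in\mathbb R,\quad 2\le b\le3,$$

*whatever the constant $\kappa$ and the neighborhood.*

*Proof.* Call the two cases (A) and (B), and put $w_k:=w(e^{-k-1})$.

*Step 1: parameters.* In case (A), $\sum1/w_k=\infty$. In case (B), $\sum(\log w_k)/w_k=\infty$. Choose $\varepsilon_k\in(0,1]$ tending to zero so slowly that the series still diverges after its terms are multiplied by $\varepsilon_k$. Set $\delta_k:=\varepsilon_k/w_k$. Then $\sum\delta_k=\infty$ in case (A), and $\sum\delta_k\log(1/\delta_k)=\infty$ in case (B). Replace every $\delta_k<k^{-2}$ by zero, which removes only a convergent subseries. We have

$$\delta_kw_k\to0. \tag{4.1}$$

Let $J_k:=\lceil\delta_k^{-1/3}\rceil$ in case (B) if $\delta_k>0$, and let $J_k:=1$ otherwise. Define

$$d_{kj}:=\delta_k\sum_{i=j+1}^{J_k}\frac1i\quad(0\le j\le J_k),\qquad\ell_k:=d_{k0}.$$

In both cases,

$$\sum_k\ell_k=\infty,\qquad\ell_kJ_k^2\to0,\qquad\delta_k/J_k\ge k^{-3}\ \text{ whenever }\delta_k>0. \tag{4.2}$$

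Fix a large integer $k_0$. Starting at the point $2$, take successive steps of lengths $\ell_k$, $k\ge k_0$. Move right until $3$ has been passed, then left until $2$ has been passed, and repeat. Let $I_k$ be the closed interval traversed in step $k$. Every $b\in[2,3]$ belongs to infinitely many $I_k$ with $\delta_k>0$. Put $\mu_k:=\max I_k+\delta_k/J_k$, so that $|\mu_{k+1}-\mu_k|\le2(\ell_k+\ell_{k+1})$.

*Step 2: the cone.* Let $p_1,p_2,\dots$ be the images of $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ under $y\mapsto\frac18+\frac y4$. Then $|p_i-p_j|\ge1/(8j)$ for $i<j$. Fix a smooth $\theta:\mathbb R\to[0,1]$ with $\theta(0)=1$ and support in $(-1,1)$. For $k\ge k_0$ define

$$\psi(k+\sigma):=\mu_k-\sum_{j=1}^{J_k}d_{kj}\,\theta\big(16J_k(\sigma-p_j)\big),\qquad0\le\sigma\le\tfrac12.$$

The summands have disjoint supports inside $(0,1/2)$. On $[k+\frac12,k+1]$, let $\psi$ pass from $\mu_k$ to $\mu_{k+1}$ along a fixed smooth monotone profile that is constant near both ends. Put $\psi:=\mu_{k_0}$ on $(-\infty,k_0]$.

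By (4.2), if $k_0$ is large enough, then $1\le\psi\le4$ and $3|\psi'|+|\psi''|\le1$. Let

$$\phi(x):=x^2\psi(-\log|x|),\qquad\phi(0):=0.$$

This function is $C^1$, and for $x\ne0$ we have $\phi''=2\psi-3\psi'+\psi''\in[1,9]$. So $\phi$ is convex and $\phi'$ is Lipschitzian. The function $\Psi(y):=y_1\phi(y_2/y_1)-y_3$ is convex and positively homogeneous on $\{y_1>0\}$. Hence

$$K:=\operatorname{cl}\{y:y_1>0,\ \Psi(y)\le0\}$$

is a closed convex cone.

Since $\nabla\Psi(1,0,0)=(0,0,-1)$, near $(1,0,0)$ we have $\frac12\Psi_+\le\operatorname{dist}(\cdot,K)\le\Psi_+$. The upper bound is obtained by increasing $y_3$. For $q$ as in the statement and small $x>0$, the estimate $|\phi'(x)|\le9|x|$ gives

$$\Psi((g+q)(x))=x^2\big(\psi(-\log x)-b+O(x)\big). \tag{4.3}$$

*Step 3: failure of the bounds.* Take a large $k$ with $b\in I_k$ and $\delta_k>0$. Choose $j\in\{1,\dots,J_k\}$ such that $d_{kj}\le\max I_k-b\le d_{k,j-1}$. Since $d_{k,j-1}-d_{kj}=\delta_k/j$,

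$$\delta_k/J_k\le\psi(k+p_j)-b\le2\delta_k/j.$$

On the interval $|\sigma-p_j|\le1/(16j)$, the wells with index less than $j$ vanish, and the others have depth at most $d_{kj}$. Thus $\psi(k+\sigma)-b\ge k^{-3}$ throughout this interval. The error $O(x)$ in (4.3) is $O(e^{-k})$ there. For large $k$, none of the corresponding points $e^{-k-\sigma}$ belongs to $M_q$, and $x_k:=e^{-k-p_j}$ satisfies

$$\operatorname{dist}(x_k,M_q)\ge\frac{x_k}{32j},\qquad x_k^3\le e_q(x_k)\le\frac{3\delta_kx_k^2}j. \tag{4.4}$$

Also $w(x_k)\le w_k$. In case (A) we have $j=1$, and therefore

$$\frac{\operatorname{dist}(x_k,M_q)^2}{w(x_k)e_q(x_k)}\ge\frac1{3072\,\delta_kw_k}.$$

In case (B),

$$\frac{x_k\operatorname{dist}(x_k,M_q)}{w(x_k)e_q(x_k)}\ge\frac1{96\,\delta_kw_k}.$$

By (4.1), the right-hand sides tend to infinity along the chosen indices. □

Theorems 3.6 and 4.1 together prove (1.5) and (1.6).

**Remark 4.1.** Take $w(t)=3+\log(1/t)$ in case (A). Since $e_q(x_k)\ge x_k^3$, Corollary 3.7(i) is false for $\varepsilon=0$, even with a constant factor. The logarithm in (3.6) cannot be deleted either, because the two integral tests are different.

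**Remark 4.2.** The same proof works for $K=\mathbb R_+$, $g=-\phi$ and $q(x)=bx^2$. So for maps that merely have a Lipschitzian derivative, both tests are already necessary for a single inequality.

## 5. The refined cases

The weights are caused by oscillation of the rescaled data (2.2). We now show that they are unnecessary when these data converge. Set convergence is in the sense of Painlevé and Kuratowski [14, Chapter 4], and $T:=T_K(g(0))$ is the tangent cone.

**Lemma 5.1.** *The limit $D_0:=\lim_{t\downarrow0}D_t$ exists in each of the following cases.*

(i) *$K$ is localizable at $g(0)$. Then $D_0=A^{-1}(T)\times\operatorname{cl}(T+A\mathbb R^n)$.*

(ii) *$K$ is definable in an o-minimal structure on the real field.*

*Proof.* (i) On any bounded set, $D_t$ agrees with $\{(h,u):Ah+tu\in T\}$ for small $t$. Every cluster point $(h,u)$ therefore satisfies $Ah\in T$ and $u\in\operatorname{cl}(T+A\mathbb R^n)$. Conversely, if $Ah\in T$ and $u=y+Az$ with $y\in T$, then $(h-tz,u)\in D_t$ for small $t$. Since the inner limit is closed, the formula follows.

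(ii) For each $y$, the function $t\mapsto\operatorname{dist}(y,D_t)$ is definable and bounded by $\|y\|$. A definable function of one variable is monotone on some interval $(0,\delta)$ [4, Chapter 3]. Hence this function has a limit as $t\downarrow0$, so the inner and outer limits of $D_t$ coincide. □

Case (i) includes every closed convex cone when $g(0)=0$. Case (ii) includes the semidefinite, second-order and exponential cones at all their points.

Suppose that $g'$ is directionally differentiable at $0$. The $L$-Lipschitz maps $f_t'$ then converge pointwise, hence uniformly on bounded sets. So $f_t$ converges in $C^1$ on bounded sets to

$$f_0(h):=\tfrac12(g')'(0;h)h.$$

This map is positively homogeneous of degree two, and $f_0'$ is $L$-Lipschitz.

Let $\kappa(q)\in[0,\infty]$ be the infimum of the constants $\kappa$ such that $\operatorname{dist}(x,M_q)\le\kappa\,e_q(x)/\|x\|$ for all small $x\ne0$.

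**Theorem 5.2.** *Let $g$ and $K$ be as in Theorem 3.6. Suppose that $g'$ is directionally differentiable at $0$ and that $D_0=\lim_{t\downarrow0}D_t$ exists. Let $\Sigma$ be the set of $q$ for which $D_0$ has a $0$-critical element for $f_0+q$ over some $h\ne0$. Then $\Sigma$ is closed and has measure zero, and $\kappa(q)<\infty$ for every $q\notin\Sigma$. Moreover,*

$$|\{q\in\mathcal Q_R:\kappa(q)>s\}|\le c/s\quad\text{for all }s>0, \tag{5.1}$$

*where $c$ depends only on $n,m,L,R$.*

*Proof.* Write $F=f_0+q$. For $\sigma>0$ we have $(\sigma h,\sigma^2u)\in D_t$ if and only if $(h,u)\in D_{\sigma t}$. Hence $D_0$ is invariant under this scaling. If $(v,\lambda)\in N_{D_0}(h,u)$, then $(\sigma v,\lambda)\in N_{D_0}(\sigma h,\sigma^2u)$, and

$$F(\sigma h)-\sigma^2u=\sigma^2(F(h)-u),\qquad\sigma v+F'(\sigma h)^T\lambda=\sigma(v+F'(h)^T\lambda). \tag{5.2}$$

We may therefore require $\|h\|=1$ in the definition of $\Sigma$. Compactness shows that $\Sigma$ is closed. Lemma 3.1, with $\rho\downarrow0$, shows that it has measure zero.

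Let $\kappa(q)>s$. There are $x_k\to0$ with $\|x_k\|\operatorname{dist}(x_k,M_q)>s\,e_q(x_k)$. Apply Lemma 2.4 with $t_k=\|x_k\|$, so that $d\le1$ and $r<d/s$. The resulting normal elements are bounded, and we pass to a convergent subsequence. Its limit is a normal element of $D_0$, because $D_{t_k}\to D_0$. This element lies over $\Omega$ and satisfies

$$\|F(h)-u\|\le1/s,\qquad\|v+F'(h)^T\lambda\|\le8/s. \tag{5.3}$$

If $\kappa(q)=\infty$, a further passage to the limit as $s\to\infty$ gives $q\in\Sigma$.

It suffices to prove (5.1) when $\tau:=1/s$ is small. By (5.2) and (5.3), each $q\in\mathcal Q_R$ with $\kappa(q)>s$ has normal elements with gap and slope at most $c\tau$ and with any prescribed value $\|h\|\in[1,2]$. For small $\tau$, (2.1) applies to them.

Split all these elements into at most $c\tau^{1-n-m}$ classes of diameter at most $\tau$. Each such $q$ has elements in at least $1/\tau$ classes, since its values of $\|h\|$ fill $[1,2]$. The maps $q$ with an element in a given class satisfy (3.1) with $\rho=\tau$. By (3.3), they lie in a closed set of measure at most $c\tau^{m+n-1}$. The indicator functions of these closed sets thus have total integral at most $c$, and Markov's inequality gives (5.1). □

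**Remark 5.1.** The condition $q\notin\Sigma$ is Robinson's condition for the limiting system $(h,F(h))\in D_0$ at its nonzero solutions. As a sufficient condition for (1.2), it belongs to the circle of ideas in [1, 6, 7, 10]. For definable data, its genericity is in the spirit of [8]. The contribution of Theorem 5.2 is genericity without definability, together with the estimate (5.1), which is uniform in $K$ and $A$.

**Example 5.1.** The following system is of the type used by Sturm [16]. For $n\ge2$, consider

$$\begin{pmatrix}1&x_i\\x_i&x_{i+1}\end{pmatrix}\succeq0,\qquad i=1,\dots,n,\qquad x_{n+1}:=0.$$

Its only solution is $0$. At $x_i=t^{2^{i-1}}$, $i\le n$, the residual is at most $t^{2^n}$, so no Hölder exponent larger than $2^{-n}$ is valid. The cone is neither polyhedral nor localizable at $g(0)$, so the error bound theorems of [7] apply to no $g+q$. Nevertheless, Lemma 5.1(ii) and Theorem 5.2 give (1.2), and hence the exponent $1/2$, for an open set of $q$ of full measure.

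This exponent cannot be raised. For the open set of $q$ whose last diagonal entry is a negative definite form, $M_q=\{0\}$ while $e_q(t,0,\dots,0)=O(t^2)$.

## 6. Tangency formulas

As in [7], the error bound determines the tangent directions. Write

$$T^b_{M_q}(0):=\limsup_{t\downarrow0}t^{-1}M_q,\qquad T^i_{M_q}(0):=\liminf_{t\downarrow0}t^{-1}M_q$$

for the contingent and intermediate cones. Formulas of the following shape are known under 2-regularity hypotheses [1, 7]. Here they hold for an open set of quadratic terms of full measure.

**Proposition 6.1.** *Under the assumptions of Theorem 5.2, for every $q\notin\Sigma$,*

$$T^b_{M_q}(0)=T^i_{M_q}(0)=S(f_0+q,D_0).$$

*If $K$ is localizable at $g(0)$, this set equals*

$$\{h:Ah\in T,\ \ (g')'(0;h)h+2q(h)\in\operatorname{cl}(T+A\mathbb R^n)\}.$$

*Proof.* Suppose that $t_kh_k\in M_q$, $t_k\downarrow0$ and $h_k\to h$. Then $(h_k,(f_{t_k}+q)(h_k))\in D_{t_k}$, and passing to the limit gives $h\in S(f_0+q,D_0)$.

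Conversely, let $0\ne h\in S(f_0+q,D_0)$. Choose $(h_t,u_t)\in D_t$ converging to $(h,(f_0+q)(h))$ as $t\downarrow0$. By (2.3),

$$e_q(th_t)\le t^2\|(f_t+q)(h_t)-u_t\|=o(t^2).$$

Since $\kappa(q)<\infty$, we obtain $\operatorname{dist}(th_t,M_q)=o(t)$. Hence $h\in T^i_{M_q}(0)$. The vector $0$ belongs to all three sets, and the last formula follows from Lemma 5.1(i). □

For arbitrary cones, the two tangent cones need not agree generically. Take the cone of Theorem 4.1 in case (A), and let $2<b<3$. Since $\liminf_{s\to\infty}\psi(s)\le2$, formula (4.3) gives positive solutions arbitrarily close to $0$, so $1\in T^b_{M_q}(0)$. But (4.4), with $j=1$, shows that $1\notin T^i_{M_q}(0)$.
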